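# Euler Steps on Potential-Reduction Trajectories: A Logarithm Separates Linear from Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The potential-reduction algorithm of Kojima, Mizuno, and Yoshise is Euler's method for a vector field whose trajectories were characterized by Tütüncü. This article asks how long the Euler steps can be. Take a large even number $n$ of variables, the potential parameter $\rho=2n$, a central starting point, and equal primal and dual steps. The classical analysis allows steps of order $1/n$ and reduces the duality gap by a factor $\exp(T)$ in $O(nT)$ iterations. We show that, for linear programs, the largest bound on the steps that guarantees feasibility has order exactly $(\ln n)/n$. A constant step therefore achieves $O(nT/\ln n)$ iterations. For $1\le T\le n^{1/4}$, we construct linear programs on which this order is optimal among all step rules that never multiply a variable by more than a fixed constant. In semidefinite programming the logarithm cannot be gained: on one explicit problem of each order, every step rule needs $\Omega(nT)$ iterations for every $T\ge1$. The results extend to a range of values of $\rho$.

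**Key words:** linear programming, semidefinite programming, potential-reduction methods, continuous trajectories, step sizes, lower bounds.

**AMS subject classification:** 90C05, 90C22, 90C51

## 1 Introduction

Many interior-point algorithms can be read as discretizations of differential equations. The algorithm of Kojima, Mizuno, and Yoshise (KMY) [9] moves along a descent direction for the Tanabe-Todd-Ye potential function, which depends on a parameter $\rho>n$. Tütüncü [18] found an explicit formula for the complementarity products along the trajectories of this direction field. He deduced that every trajectory converges to the analytic center of the optimal face, and he identified $\rho=2n$ as a threshold for the direction of convergence. One of his motivations was that potential-reduction and path-following methods take similar numbers of iterations in practice.

When $\rho/n$ is fixed, the duality gap along these trajectories decays at a rate that does not depend on $n$. How much of this speed is available to the algorithm depends on how long its steps can be, and this is the question we study.

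Write $\nu=\rho-n$. For $\nu\ge\sqrt n$, the classical analysis shows that $O(\nu T)$ iterations from a central point reduce the gap by a factor $\exp(T)$ [9, 19]. When $\nu$ is proportional to $n$, the KMY direction is also the direction of the long-step path-following method, whose bound is again $O(nT)$ [19]. The improvements for long-step methods that we know of, such as [1, 8, 16], change the search direction.

On the side of lower bounds, Todd and Ye [17] showed that long-step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Bounds of order $\sqrt n$, or nearly so, are known for several potential-reduction algorithms [4] and for path-following algorithms [7, 13]. The exponential bound of [2] concerns extremely large reductions of the gap and does not decide whether $O(\nu T)$ is tight.

Our first result is that it is not tight for linear programs when $\nu$ is much larger than $\sqrt n$. We always use equal primal and dual steps, and we measure a step by the fraction of the gap that it removes. Let $\kappa=\min\{n,\nu^2/n\}$ be large. From a well-centered point, all steps up to $(\ln\kappa)/(30\nu)$ preserve strict feasibility, however many are taken. A constant step therefore needs only $O(\nu T/\ln\kappa)$ iterations. To our knowledge this is the first $o(nT)$ bound for the unmodified direction with a constant centering parameter. The result is asymptotic, and it does not improve the $O(\sqrt nT)$ bound available for $\nu=\sqrt n$.

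We then construct linear programs showing that the gain is exactly one logarithm, for even $n$ and $n^{1/2+\Omega(1)}\le\nu\le O(n)$. A larger constant multiple of $(\ln n)/\nu$ no longer guarantees feasibility. Moreover, for $1\le T\le n^{1/4}$, every rule that never multiplies a variable by more than a constant needs $\Omega(\nu T/\ln n)$ iterations. The same holds for rules that stay in a wide neighborhood of the central path, even one that widens polynomially with $n$ at the rate specified in Theorem 4.1.

Finally, we show that the gain depends on polyhedrality. On an explicit semidefinite program with a central start and $\nu\ge3\sqrt n$, every step rule needs at least about $\nu T/8$ iterations when $n$ and $T$ are large. This includes exact line search.

The logarithm has a simple explanation. A step of length $\lambda/\nu$ makes enough discretization error to keep $O(\lambda)$ complementarity products small. To keep a product *very* small, the path must turn very often. With $O(\lambda)$ small products, the path is locally close to an algebraic curve of degree $2^{O(\lambda)}$, which limits the number of turns.

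Bézout's theorem was used to bound the curvature of central paths by Dedieu, Malajovich, and Shub [6]. We apply it after linearizing all but a few of the complementarity equations. Our linear programs use repeated folding, as in the constructions of Murty [12] and of Ben-Tal and Nemirovski [3], and repeated inequalities, as in [7, 13]. Muramatsu and Vanderbei [11] used a small semidefinite program to exhibit a different failure, that of primal-dual affine scaling.

Section 2 describes the effect of one step. Section 3 proves the upper bound, Section 4 the lower bounds for linear programs, and Section 5 the semidefinite result. We write $e$ for the vector of ones, $x\circ s$ for the componentwise product, and $\mathcal R(A^T)$ for the range of $A^T$. Powers and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

## 2 Potential-Reduction Directions and Euler Steps

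Consider the linear program
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad x\in\mathbb R^n,$$
where $A$ has full row rank. We assume that the set of strictly feasible primal-dual pairs
$$\mathcal F^0=\{(x,s)>0:\ Ax=b,\ s-c\in\mathcal R(A^T)\}$$
is nonempty. Any two pairs that satisfy the linear equations, whether positive or not, obey
$$(x-\hat x)^T(s-\hat s)=0. \tag{1}$$
For $(x,s)\in\mathcal F^0$ let
$$\mu=x^Ts/n,\qquad \omega=x\circ s/\mu,\qquad d=(x/s)^{1/2}.$$
The pair is *central* if $\omega=e$. There is exactly one central pair for each $\mu>0$ [19].

The KMY direction for the potential $\rho\ln(x^Ts)-\sum_j\ln(x_js_j)$ is the feasible direction with $s\circ\Delta x+x\circ\Delta s=(x^Ts/\rho)e-x\circ s$. Put
$$\nu=\rho-n,\qquad \gamma=n/\nu,\qquad \kappa=\min\{n,\nu^2/n\}.$$
We work with the multiple $(\dot x,\dot s)=(\rho/\nu)(\Delta x,\Delta s)$, which is the unique solution of
$$A\dot x=0,\qquad \dot s\in\mathcal R(A^T),\qquad s\circ\dot x+x\circ\dot s=\gamma\mu e-(1+\gamma)\,x\circ s. \tag{2}$$
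A *step of length* $\tau>0$ leads to $(x^+,s^+)=(x,s)+\tau(\dot x,\dot s)$. It is an Euler step of size $\tau\rho/\nu$ for the differential equation of [18]. We call the step *feasible* if it ends in $\mathcal F^0$, and we always write $\theta=\tau/(1-\tau)$.

The scaled directions $u=\dot x/(\sqrt\mu\,d)$ and $v=d\circ\dot s/\sqrt\mu$ are orthogonal. They satisfy $\dot x/x=u/\omega^{1/2}$, $\dot s/s=v/\omega^{1/2}$, and
$$u+v=r:=\gamma\omega^{-1/2}-(1+\gamma)\omega^{1/2},\qquad \|u\|^2+\|v\|^2=n+\gamma^2\psi(\omega), \tag{3}$$
where
$$\psi(\omega)=\sum_j\frac{(1-\omega_j)^2}{\omega_j}=\sum_j\Big(\frac1{\omega_j}-1\Big).$$
Expanding $x^+\circ s^+$ gives
$$\mu^+=(1-\tau)\mu,\qquad \omega^+=\omega+\gamma\theta(e-\omega)+\theta\tau\,u\circ v. \tag{4}$$
By the formula of [18], $\omega$ moves on a line segment toward $e$ along an exact trajectory. The last term in (4) is the error that takes the iterates off this segment.

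We call $\bar\tau$ *safe* for $(n,\nu)$ if, on every linear program with $n$ variables and from every central pair, every sequence of steps of length at most $\bar\tau$ stays in $\mathcal F^0$. Let $\tau^*(n,\nu)$ be the supremum of the safe values.

## 3 Long Safe Steps for Linear Programs

### 3.1 A Comparison Curve

We first study the curve obtained by keeping a few complementarity products fixed and linearizing the others.

**Lemma 3.1** *Let $(x^0,s^0)\in\mathcal F^0$, $J\subseteq\{1,\dots,n\}$, and $g\in\mathbb R^n$. For each real $t$, the system*
$$\begin{aligned}
&A\hat x=b,\qquad \hat s-s^0\in\mathcal R(A^T),\\
&\hat x_j\hat s_j=x_j^0s_j^0,\quad \hat x_j>0 &&(j\in J),\\
&(\hat x_j-x_j^0)/d_j^0+d_j^0(\hat s_j-s_j^0)=tg_j &&(j\notin J)
\end{aligned} \tag{5}$$
*has a unique solution, which depends smoothly on $t$. For $i\in J$ and any compact interval,*
$$\int|(\ln\hat x_i)'|\,dt\le2^{|J|}\big(\max\ln\hat x_i-\min\ln\hat x_i\big).$$

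**Proof:**
System (5) gives the optimality conditions for minimizing
$$\sum_{j\in J}s_j^0(x_j-x_j^0\ln x_j)+\sum_{j\notin J}\Big(\frac{(x_j-x_j^0)^2}{2(d_j^0)^2}-\frac{tg_jx_j}{d_j^0}\Big)$$
subject to $Ax=b$. This function is strictly convex and has compact level sets, so the solution exists and is unique.

Regard (5) as $2n$ polynomial equations. Define $\hat d_j=(\hat x_j/\hat s_j)^{1/2}$ for $j\in J$ and $\hat d_j=d_j^0$ otherwise. A null vector $(\xi,\sigma)$ of the Jacobian with respect to $(\hat x,\hat s)$ satisfies $\xi^T\sigma=0$ and $\xi/\hat d+\hat d\circ\sigma=0$, so it vanishes. Smoothness follows from the implicit function theorem.

Now treat $t$ as an unknown and add an equation that fixes the value of $\hat x_i$. Each point of the curve with this value and with $\hat x_i'\ne0$ is a nonsingular solution of the enlarged system. By Bézout's theorem, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees [5, Section 11.5]. Here that product is $2^{|J|}$. Thus $\ln\hat x_i$ takes each value at most $2^{|J|}$ times on the set where its derivative is nonzero. A change of variables gives the inequality. ∎

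### 3.2 Small Complementarity Products

In the rest of this section, $\lambda_0\le\lambda\le\frac1{30}\ln\kappa$, where $\lambda_0$ is a sufficiently large absolute constant. All steps have length at most $\lambda/\nu$, and all implied constants are absolute. Put
$$\eta=9^{-\lambda},\qquad \delta=\eta^6,\qquad H=\eta^2/\sqrt n.$$
We have $n\ge\kappa\ge\eta^{-13}$, $\gamma^2\le n/\kappa$, and $\lambda\le\eta^{-1/2}$. Therefore
$$\lambda\gamma\le\eta^6\sqrt n,\qquad \tau\sqrt n\le\eta^6,\qquad H\le\eta^8. \tag{6}$$
In particular $\tau\le H$, $\theta\le2\tau$, and $\gamma\theta\le1$.

Call a point of $\mathcal F^0$ *regular* if $\omega\ge\delta e$, $\psi(\omega)\le2\kappa$, and at most $3\lambda$ components of $\omega$ are below $1/4$. At a regular point, (3) gives
$$\|u\|^2+\|v\|^2\le3n,\qquad \tau\|u\circ v\|_1\le\tfrac32\lambda\gamma. \tag{7}$$
A step from such a point changes each variable by a fraction at most $\tau\sqrt{3n/\delta}=O(\eta^3)$, so it is feasible.

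A *window* is a run of consecutive steps, each taken from a regular point, whose total length is at most $2H$. Number its points $0,\dots,K$. By (4) and (7), one step changes $\omega_j$ by at most $3\lambda\gamma\theta(1+\omega_j)$. Since $\lambda\gamma H\le\eta^8$,
$$|\omega_j^k-\omega_j^0|=O(\eta^8)(1+\omega_j^0)\qquad(0\le k\le K). \tag{8}$$

The bound $|u_i|\le\sqrt{3n}$ gives $\sum_k\tau_k|u_i^k|=O(\eta^2)$ in a window. The next lemma improves on this for a very small product.

**Lemma 3.2** *If a window begins at a point with $\omega_i^0\le2\delta$, then*
$$\sum_{k<K}\tau_k|u_i^k|=O(\lambda8^\lambda\eta^3).$$

**Proof:**
Scale the problem so that $\mu^0=1$. Then $\mu^k=1+O(\eta^8)$. Let $J=\{j:\omega_j^0<1/4\}$ and let $I$ be its complement, so that $i\in J$ and $|J|\le3\lambda$. Define $g$ by $g_I=r_I^0$ and $g_J=0$. We compare the iterates with the curve (5).

We begin with the coordinates in $I$, where $\omega_j\ge1/5$ throughout the window. There $\dot x_j/x_j$ and $\dot s_j/s_j$ are $O(\sqrt n)$, so
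$$d_j^k/d_j^0=1+O(\eta^2)\qquad(j\in I). \tag{9}$$
By (4), (6), (7), and $\gamma^2\psi\le2n$, each step satisfies
$$\big\|\big((\omega^+-\omega)/\omega^{1/2}\big)_I\big\|=O(\tau\sqrt n).$$
For $\omega_j\ge1/5$, the derivative of $r_j$ with respect to $\omega_j$ is $O((1+\gamma)\omega_j^{-1/2})$, and $1+\gamma=O(\sqrt n)$. Summing over the steps gives $\|(r^k-r^0)_I\|=O(nH)=O(\eta^2\sqrt n)$. On $J$ we have $|r_j^k|\le1+\gamma/\sqrt\delta$, so $\|r_J^k\|=O(\eta^3\sqrt n)$. Hence
$$\|r^k-g\|=O(\eta^2\sqrt n)\qquad(k<K). \tag{10}$$
Together, (9) and (10) give
$$\big\|(\dot x^k/d^0+d^0\circ\dot s^k-g)_I\big\|=O(\eta^2\sqrt n). \tag{11}$$

Next we compare positions. Let $t_k=\sum_{l<k}\tau_l$, fix $k<K$ and $t\in[t_k,t_{k+1}]$, and evaluate the curve at $t$. Summing (11) over the earlier steps, we get
$$\big\|\big((x^k-\hat x)/d^0+d^0\circ(s^k-\hat s)\big)_I\big\|=O(H\eta^2\sqrt n+\tau_k\sqrt n)=O(\eta^4).$$
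The product of two numbers is at most a quarter of the square of their sum. Thus
$$\sum_{j\in I}(x_j^k-\hat x_j)(s_j^k-\hat s_j)\le O(\eta^8). \tag{12}$$
For $j\in J$, put $w_j=x_j^ks_j^k$ and $\zeta_j=d_j^k/\hat d_j$. Then
$$(x_j^k-\hat x_j)(s_j^k-\hat s_j)=\Big(\sqrt{w_j}-\sqrt{\omega_j^0}\Big)^2-\sqrt{w_j\omega_j^0}\,\big(\zeta_j+\zeta_j^{-1}-2\big).$$
By (8), $|w_j-\omega_j^0|=O(\eta^8)$, so the first term on the right is $O(\eta^{16}/\delta)=O(\eta^{10})$. Now (1) and (12) imply
$$\sum_{j\in J}\sqrt{w_j\omega_j^0}\,\big(\zeta_j+\zeta_j^{-1}-2\big)=O(\eta^8).$$
The summands are nonnegative and their weights are at least $\delta/2$. Therefore $\zeta_j=1+O(\eta)$. With (9), this shows that $d_j^k/\hat d_j=1+O(\eta)$ for every $j$.

We can now compare directions. Differentiating (5) gives $\hat x'/\hat d+\hat d\circ\hat s'=g$. By (10) and the estimate just proved, the vectors
$$(\dot x^k-\hat x')/\hat d\qquad\text{and}\qquad\hat d\circ(\dot s^k-\hat s')$$
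have a sum of norm $O(\eta\sqrt n)$. They are orthogonal, so each has norm $O(\eta\sqrt n)$. Hence $\|u^k-\hat x'/\hat d\|=O(\eta\sqrt n)$. Since $\hat x_i'/\hat d_i=\sqrt{\omega_i^0}\,(\ln\hat x_i)'$, integration over $t$ yields
$$\sum_{k<K}\tau_k|u_i^k|\le\sqrt{2\delta}\int_0^{t_K}|(\ln\hat x_i)'|\,dt+O(\eta^3). \tag{13}$$

Finally, apply (1) to the curve and the point $(x^0,s^0)$. This gives
$$\sum_{j\in J}\omega_j^0\Big(\frac{\hat x_j}{x_j^0}+\frac{x_j^0}{\hat x_j}-2\Big)\le\frac{t^2\|g\|^2}4=O(\eta^4).$$
So $\ln\hat x_i$ stays in an interval of length $O(\ln(1/\eta))=O(\lambda)$. By Lemma 3.1, the integral in (13) is $O(\lambda8^\lambda)$. ∎

This estimate keeps the smallest product from reaching zero.

**Theorem 3.1** *There is an absolute constant $\lambda_0$ with the following property. Let $\lambda_0\le\lambda\le\frac1{30}\ln\kappa$, and let $(x^0,s^0)\in\mathcal F^0$ satisfy $\omega^0\ge e/2$ and $\psi(\omega^0)\le\kappa$. Then every sequence of steps of length at most $\lambda/\nu$ stays in $\mathcal F^0$ and keeps $\omega_j\ge\exp(-14\lambda)$ for all $j$. No step doubles a variable.*

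**Proof:**
Since $\delta\ge\exp(-14\lambda)$, it suffices to show that all iterates are regular. Suppose that iterate $K$ is the first that is not. It is strictly feasible, since its predecessor is regular.

Define $\bar\omega^0=\omega^0$ and $\bar\omega^{k+1}=\bar\omega^k+\gamma\theta_k(e-\bar\omega^k)$. These vectors lie on the segment from $\omega^0$ to $e$. Hence $\bar\omega^k\ge e/2$, and $\psi(\bar\omega^k)\le\kappa$ by convexity. From (4) and (7),
$$\|\omega^{k+1}-\bar\omega^{k+1}\|_1\le(1-\gamma\theta_k)\|\omega^k-\bar\omega^k\|_1+\tfrac32\lambda\gamma\theta_k.$$
Thus $\|\omega^K-\bar\omega^K\|_1\le\frac32\lambda$. Both vectors have sum $n$, so the positive components of $\bar\omega^K-\omega^K$ add up to at most $\frac34\lambda$. In particular, at most $3\lambda$ components of $\omega^K$ are below $1/4$. If $\omega^K\ge\delta e$, then also $\psi(\omega^K)\le\kappa+\frac32\lambda/\delta\le2\kappa$, and the iterate would be regular. So $\omega_i^K<\delta$ for some $i$.

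The steps before $K$ have total length greater than $2H$, since otherwise (8) would contradict $\omega_i^0\ge1/2$. As no step exceeds $H$, there is a window from some iterate $k_0$ to $K$ with total length in $[H,2H]$. By (8), $\omega_i\le2\delta$ throughout this window. Now (4) and Lemma 3.2 give
$$\begin{aligned}
\omega_i^K-\omega_i^{k_0}&\ge\frac{\gamma H}2-\frac{2\lambda\sqrt{3n}}\nu\sum_{k=k_0}^{K-1}\tau_k|u_i^k|\\
&\ge\gamma H\Big(\frac12-O\big(\lambda^2(8/9)^\lambda\big)\Big).
\end{aligned}$$
This is positive when $\lambda_0$ is large, contradicting $\omega_i^K<\delta\le\omega_i^{k_0}$. ∎

The conditions on the starting point hold whenever $\|\omega^0-e\|\le1/2$. If $\rho\ge2n$, they reduce to $\omega^0\ge e/2$.

**Corollary 3.1** *If $\kappa$ exceeds an absolute constant, then $\tau^*(n,\nu)\ge(\ln\kappa)/(30\nu)$. From a starting point as in Theorem 3.1, this constant step reduces the gap by a factor $\exp(T)$ within $\lceil30\nu T/\ln\kappa\rceil$ iterations.*

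## 4 Lower Bounds for Linear Programs

Fix a constant $\chi\ge3$. In this section $n$ is even and sufficiently large, $T$ is an integer, and
$$n^{1/2+1/\chi}\le\nu\le\chi n,\qquad 1\le T\le n^{1/4}. \tag{14}$$
Implied constants depend only on $\chi$. Note that $\kappa\ge n^{2/\chi}$, so $\ln\kappa=\Theta(\ln n)$.

### 4.1 The Construction

Let $a_l=10(2/3)^{l-1}$ for $l\ge1$. For $j=0,\dots,T-1$, define the *band*
$$\mathcal B_j=\{l\ge1:\ \exp(-j/2)/n\le a_l\le15\exp(-j/2)\}.$$
Each band has $\Theta(\ln n)$ elements. The bands together form an interval $\{1,\dots,L\}$, where $L=O(T+\ln n)$.

Let $\mathcal A$ be the affine set of pairs $(y,z)$ of vectors, indexed by the *levels* $0,\dots,L$, that satisfy
$$y_1=z_0-4,\qquad y_{l+1}=z_l-a_{l+1}\quad(1\le l<L),\qquad y_0=z_L. \tag{15}$$
The inequalities of our problem will be $z_l\ge|y_l|$. When they are nearly tight for $l\ge1$, each level folds the range of $y_l$ into a shorter interval.

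Put $n_0=n/2-L$, and $n_l=1$ for $l\ge1$. Let $x(y,z)\in\mathbb R^n$ consist of $n_l$ copies of the pair
$$(z_l+y_l,\ z_l-y_l)/\sqrt{2n_l}$$
for each $l$, and let $s(y,z)=x(-y,z)$. Then
$$x(y,z)^Ts(\tilde y,\tilde z)=z^T\tilde z-y^T\tilde y. \tag{16}$$
Problem $P(n,T)$ has $\{x:Ax=b\}=x(\mathcal A)$, and its cost vector is any point of $s(\mathcal A)$.

A direction is parallel to $\mathcal A$ exactly when its $y$-part is the cyclic shift of its $z$-part. This shift is an orthogonal map. By (16), $s(y,z)$ therefore satisfies the dual equations exactly when $(y,z)\in\mathcal A$. Each point of $\mathcal A$ with $z>|y|$ thus represents a strictly feasible pair. One such point is given by $z_0=1$ and $z_l=a_l$ for $l\ge1$.

Every central pair is represented in this way. Indeed, $s=\mu x^{-1}$ has equal entries on copies, so the pair has the form $(x(y,z),s(\tilde y,\tilde z))$ with both arguments in $\mathcal A$. Exchanging the arguments gives another central pair with the same $\mu$, so they coincide. We start from the central pair with gap $1$.

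For a represented pair, put
$$q_l=z_l^2-y_l^2,\qquad G=\sum_lq_l,\qquad p_l=q_l/G,\qquad \pi_l=2n_l/n.$$
Then $G$ is the gap, and the components of $\omega$ at level $l$ equal $p_l/\pi_l$. Consider the system
$$\dot y_l=\dot z_{l-1},\qquad \dot z_l=\frac{y_l}{z_l}\dot y_l+\frac{h_l}{z_l},\qquad h_l:=\frac{\gamma\pi_lG-(1+\gamma)q_l}2, \tag{17}$$
with indices read cyclically. It has a solution because $|y_l/z_l|<1$. The image of this solution satisfies (2), so it is the search direction. All iterates are therefore represented, and (4) becomes
$$p_l^+=p_l+\gamma\theta(\pi_l-p_l)+\theta\tau(\dot z_l^2-\dot y_l^2)/G. \tag{18}$$
We will use two consequences of (17):
$$\dot z_l^2\le\frac{y_l^2}{z_l^2}\dot y_l^2+\frac{2h_l\dot z_l}{z_l},\qquad \dot z_l^2-\dot y_l^2\le\frac{h_l^2}{q_l}. \tag{19}$$
The first follows by squaring $\dot z_l-h_l/z_l$. The second follows from the identity $q_l(\dot z_l^2-\dot y_l^2)=h_l^2-(z_l\dot y_l-y_l\dot z_l)^2$.

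### 4.2 The Effect of a Step on a Band

An iterate is in *phase* $j$ if $\exp(-j-1)<G\le\exp(-j)$. We call it *good* if it is in one of the phases $0,\dots,T-1$ and $p_l\le4/n$ for all $l\ge1$. The starting point is good. At a good iterate,
$$h_l/G=O(1/\nu)\quad(l\ge1),\qquad h_0/G=-\tfrac12+o(1). \tag{20}$$

**Lemma 4.1** *At a good iterate,*
$$y_0=O(L/\sqrt n)\sqrt G,\qquad z_0=(1+o(1))\sqrt G,\qquad |y_l+\tfrac25a_l|\le2\sqrt G\quad(l\ge1).$$

**Proof:**
Let $\sigma=\sum_{l\ge1}\sqrt{q_l}\le2L\sqrt{G/n}$, and write $t_+=\max\{t,0\}$. From (15) and $|y_l|<z_l\le|y_l|+\sqrt{q_l}$ we get
$$(|y_{l+1}|-a_{l+1})_+\le(|y_l|-a_l)_++\sqrt{q_l}.$$
Hence $0<y_0=z_L\le a_L+\sigma+(z_0-14)_+$. Since $z_0\le y_0+1$, the case $z_0>14$ is impossible. As $a_L=O(\sqrt G/n)$ and $q_0=(1-o(1))G$, the first two claims follow.

For the third, note that $y_1+\frac25a_1=z_0$ and
$$|y_{l+1}+\tfrac25a_{l+1}|=|z_l-\tfrac25a_l|\le|y_l+\tfrac25a_l|+\sqrt{q_l}.$$
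All these quantities are therefore at most $z_0+\sigma$. ∎

Call a feasible step *moderate* if
$$\tau\sum_{l\in\mathcal B}|\dot z_l|/z_l\le\chi|\mathcal B|\qquad\text{for every band }\mathcal B.$$
Each $z_l$ is a positive multiple of a sum of two primal variables. So a feasible step that multiplies no variable by more than $\chi$ is moderate. By (20), a moderate step from a good iterate satisfies
$$\frac1G\sum_{l\in\mathcal B}\frac{2|h_l\dot z_l|}{z_l}\le\frac{C_1\ln n}{\nu\tau}\qquad\text{for every band }\mathcal B, \tag{21}$$
with a constant $C_1$. Put $\tau_0=1000\,C_1(\ln n)/\nu$.

**Lemma 4.2** *If a good iterate in phase $j$ admits a moderate step of length $\tau\ge\tau_0$, then*
$$\sum_{l\in\mathcal B_j}(\dot z_l^2-\dot y_l^2)\le-G/20.$$

**Proof:**
Divide $y$, $z$, their directions, and the $a_l$ by $\sqrt G$, so that $G=1$. Write $\mathcal B_j=\{l_0,\dots,l_1\}$. Then $a_{l_0}\ge10$ and $a_{l_1}=O(1/n)$. The sum in the statement telescopes to $\dot z_{l_1}^2-\dot y_{l_0}^2$.

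We first determine $|\dot y_{l_0}|$. The $T$ bands cover all levels $l\ge1$, so (19) and (21) give $\dot z_L^2\le\dot z_0^2+T$. By Lemma 4.1 and (20), equation (17) at level $0$ reads
$$\dot z_0=-\tfrac12+o(1)+O(L/\sqrt n)\big(|\dot z_0|+\sqrt T\big).$$
By (14), it follows that $\dot z_0=-\frac12+o(1)$. For $1\le l\le l_0$, Lemma 4.1 gives $2\le|y_l|\le a_l$. At these levels $|y_l|/z_l=1-O(1/n)$ and $h_l/z_l=O(1/\nu)$. Since $L=o(\nu)$, we conclude that $|\dot y_{l_0}|=\frac12+o(1)$.

Suppose that some level of the band has $|y_l|\le\frac45z_l$ or $|\dot z_l|\le\frac25$. Applying (19) along the band and using (21), we get $\dot z_{l_1}^2\le0.161+o(1)$, which proves the lemma.

It remains to exclude the case in which $z_l<\frac54|y_l|$ and $|\dot z_l|>\frac25$ throughout the band. In this case $|y_l|\le a_l$ implies $0<z_l<2a_{l+1}$, and hence $|y_{l+1}|\le a_{l+1}$. So $|y_l|\le a_l$ on the whole band. Furthermore, if $y_l\ge0$ and $l<l_1$, then
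$$\frac{y_{l+1}}{a_{l+1}}\le\frac{15}8\,\frac{y_l}{a_l}-1\le\frac{y_l}{a_l}-\frac18.$$
One of the last ten levels of the band therefore has $y_l<0$.

On the last eleven levels, $z_l=O(1/n)=o(\tau)$. Since $z_l+\tau\dot z_l>0$ and $|\dot z_l|>\frac25$, all these levels have $\dot z_l>0$. At the level with $y_l<0$ we then have $\dot y_l>0$, so (17) gives $0<\dot z_l<h_l/z_l$. By (21), $\dot z_l^2<h_l\dot z_l/z_l\le1/2000$, which is a contradiction. ∎

Thus a long step reduces the share of the gap held by the current band by an amount of order $\tau^2$. Centering restores only $O(\tau\ln n/\nu)$.

**Lemma 4.3** *There is a constant $C_2$ such that every moderate step from a good iterate has length less than $\tau_1:=C_2\sqrt{(\ln n)/n}$ and preserves the inequalities $p_l\le4/n$ for $l\ge1$. If a sequence of moderate steps from the starting point completes phase $j<T$, then the steps taken from iterates in that phase satisfy*
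$$\sum\tau_k\ge\tfrac12,\qquad \sum\tau_k^2=O\Big(\frac{\ln n}\nu\Big). \tag{22}$$

**Proof:**
In phase $j$, let $F=\sum_{l\in\mathcal B_j}p_l$. At a good iterate $F=O((\ln n)/n)$. We claim that
$$F^+\le F-\frac{\theta\tau}{20}+O\Big(\frac{\theta\ln n}\nu\Big). \tag{23}$$
For $\tau\ge\tau_0$, this follows from (18) and Lemma 4.2. For $\tau<\tau_0$, it follows from (18), (19), and (21), because $\theta\tau$ can be absorbed in the last term.

Since $F^+>0$ and $\theta\ge\tau$, inequality (23) gives $\tau/20\le F/\tau+O((\ln n)/\nu)$. Hence $\tau<\tau_1$ for a suitable $C_2$. By (14), $\gamma\tau_1\ln n=o(1)$.

Now fix $l\ge1$. If $p_l\le3/n$, then (18), (19), and (21) give
$$p_l^+\le p_l+O(\theta\ln n/\nu)=p_l+o(1/n)\le4/n.$$
If $3/n<p_l\le4/n$, the second inequality in (19) gives
$$p_l^+\le p_l-\frac\theta\nu\big(1-O(\gamma\tau)\big)\le p_l.$$
So the iterates remain good until the last phase is completed.

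Each step has length $o(1)$ and multiplies $G$ by $1-\tau$. In a completed phase we therefore have $\sum\tau_k\ge1/2$ and $\sum\theta_k\le2$. Summing (23) over the phase and using $\nu\le\chi n$ proves (22). ∎

### 4.3 Iteration Counts and the Safe Step Length

The first consequence is that Corollary 3.1 has the right order within a large class of step rules.

**Theorem 4.1** *Assume (14), with $n$ even and sufficiently large. Consider a sequence of feasible steps on $P(n,T)$ from the central pair with gap $1$. Suppose that each step satisfies at least one of the following conditions:*

*(a) it multiplies no variable by more than $\chi$;*

*(b) it starts from a point with $\min_j\omega_j\ge\kappa^{1/\chi-1/2}$.*

*Then $\Omega(\nu T/\ln n)$ steps are needed to reach a gap of at most $\exp(-T)$.*

**Proof:**
Steps of type (a) are moderate. Consider a good iterate as in (b). Since $\gamma\tau_1=O(\sqrt{(\ln n)/\kappa})$, we have $\omega_j\ge\gamma\tau_1$ for all $j$. For a feasible step of length $\tau\le\tau_1$, equation (2) gives
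$$\frac{x_j^+}{x_j}+\frac{s_j^+}{s_j}\le2+\frac{\gamma\tau}{\omega_j}\le3.$$
Both ratios are positive, so the step is moderate. By Lemma 4.3, the step of length $\tau_1$ cannot then be feasible. By convexity, no longer step is feasible. Hence steps of type (b) are moderate too.

By (22) and the Cauchy-Schwarz inequality, each of the $T$ phases contains $\Omega(\nu/\ln n)$ steps. ∎

The second consequence needs neither (a) nor (b).

**Theorem 4.2** *If $n$ is even and sufficiently large and $n^{1/2+1/\chi}\le\nu\le\chi n$, then*
$$\tau^*(n,\nu)=\Theta\Big(\frac{\ln n}\nu\Big).$$

**Proof:**
The lower estimate is Corollary 3.1. For the upper estimate, suppose that $\bar\tau=M(\ln n)/\nu$ is safe, where $M$ is a large constant. We construct a sequence of steps on $P(n,1)$ that violates (22).

This problem has the single band $\{1,\dots,L\}$. For $l\ge1$ put $\beta_l=\dot z_l/z_l$, and let $\Psi=\sum_{l\ge1}\ln z_l$. The step $\bar\tau$ is feasible at every point that we reach, so $\beta_l>-1/\bar\tau$. We use two kinds of steps.

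If $\sum_l\beta_l\le L/\bar\tau$, take $\tau=\bar\tau/2$. Here $\sum_l|\beta_l|\le3L/\bar\tau$, so the step is moderate. It decreases $\Psi$ by at most $L\ln2\le2L\tau/\bar\tau$.

Otherwise take
$$\tau=\min\Big\{\frac{\bar\tau}2,\ \frac1{2\|\beta\|},\ \frac L{2\bar\tau\|\beta\|^2}\Big\}.$$
This step is also moderate. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, it increases $\Psi$ by at least $L\tau/(2\bar\tau)$.

We check that phase $0$ is completed. During this phase the total step length is bounded, so $\Psi$ is bounded below. The $z_l$ are bounded above by Lemma 4.1, and hence they are bounded away from zero, with bounds that may depend on $n$. Since $|y_0/z_0|\le1/2$, system (17) then bounds $\|\beta\|$. So the step lengths are bounded away from zero, and the phase ends.

Let $t_1$ and $t_2$ be the total lengths of the steps of the two kinds. Initially $z_l\ge\sqrt{2/n}$, and after the last moderate step $z_l=O(\ln n)$. The net increase of $\Psi$ is therefore at most $O(L\ln n)$, which gives
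$$t_2\le4t_1+O(\bar\tau\ln n)=4t_1+o(1).$$
As $t_1+t_2\ge1/2$, we have $t_1\ge1/11$. Thus $\sum\tau_k^2\ge\bar\tau/22$, which contradicts (22) when $M$ is large. ∎

## 5 A Semidefinite Example

The levels of Section 4 imitate a curved boundary, and centering acts on each of them. A $2\times2$ semidefinite block provides such a boundary with only two complementarity products.

For $n\ge3$, define the block diagonal matrices
$$X(y,z)=\begin{pmatrix}1&y\\y&z\end{pmatrix}\oplus yI_{n-2},\qquad S(y,z)=\begin{pmatrix}z&-y\\-y&1\end{pmatrix}\oplus\frac{2y}{n-2}I_{n-2},$$
where $y$ and $z$ are now scalars. Consider the problem
$$\min\{z:\ X(y,z)\succeq0\}. \tag{24}$$
We have $\operatorname{tr}\big(X(\tilde y,\tilde z)S(y,z)\big)=\tilde z+z$, so each $S(y,z)$ satisfies the dual equations. The pair $(X(y,z),S(y,z))$ is strictly feasible exactly when $y>0$ and $z>y^2$. Moreover,
$$XS=(z-y^2)I_2\oplus\frac{2y^2}{n-2}I_{n-2}. \tag{25}$$
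The gap is $2z$. The pair is central when $p:=y^2/z$ equals $\bar p:=(n-2)/n$.

The analogue of the last equation in (2) is
$$\dot XS+X\dot S=\gamma\mu I-(1+\gamma)XS,\qquad \mu=2z/n. \tag{26}$$
The directions of the Monteiro-Zhang family [10] are defined by applying a similarity transformation to (26) and taking symmetric parts. The family includes the Nesterov-Todd direction [14, 15], for which potential reduction needs $O(\nu T)$ iterations from a central point when $\nu\ge\sqrt n$ [14]. We allow any member of the family whose defining system is nonsingular.

**Theorem 5.1** *Let $n\ge3$, $\nu\ge3\sqrt n$, and $T>0$. Start from any central pair of (24). If $K$ feasible steps of arbitrary lengths reduce the gap by a factor $\exp(T)$, then*
$$K\ge\frac{(n-2)\,\nu T^2}{8(\nu+nT)}-T.$$
*Every constant step length greater than $8n/((n-2)\nu)$ eventually leaves the strictly feasible region.*

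**Proof:**
Put $\zeta=p-\bar p$. Initially $\zeta=0$, and strict feasibility requires $\zeta<2/n$. Differentiating (25) shows that
$$\dot z=-z,\qquad 2y\dot y=-z(p+\gamma\zeta)$$
gives a solution of (26) itself. It therefore solves each symmetrized system, and all iterates have the form $(X(y,z),S(y,z))$. Expanding $(y+\tau\dot y)^2$ gives
$$\zeta^+=\zeta-\gamma\theta\zeta+\theta\tau D,\qquad D:=\frac{(p+\gamma\zeta)^2}{4p}. \tag{27}$$

We claim that $\zeta$ stays nonnegative. If $0\le\zeta<2/n$, then $\gamma^2\zeta\le2/9\le\bar p$, so
$$4D\ge\bar p+(1+2\gamma)\zeta\ge(1+\gamma)^2\zeta.$$
The quadratic $(1-\tau)\zeta^+=\zeta-(1+\gamma)\zeta\tau+D\tau^2$ therefore has nonpositive discriminant, which proves the claim.

It follows that $D\ge\bar p/4$ at every iterate, and (27) gives
$$\zeta^+\ge\zeta+\theta\Big(\frac{\bar p\tau}4-\frac2\nu\Big).$$
This proves the statement about constant steps.

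For arbitrary steps, put $W=\sum_k\theta_k$. Then $W\ge-\sum_k\ln(1-\tau_k)\ge T$. Since $\theta\tau=\theta^2/(1+\theta)$, summation and the Cauchy-Schwarz inequality give
$$\frac{\bar p}4\cdot\frac{W^2}{K+W}\le\frac{\bar p}4\sum_k\theta_k\tau_k\le\frac2n+\frac{2W}\nu.$$
Hence
$$K\ge W\Big(\frac{(n-2)\nu W}{8(\nu+nW)}-1\Big).$$
Both factors increase with $W$. If the second is positive at $W=T$, the bound follows, and otherwise it is trivial. ∎

At Tütüncü's threshold value $\rho=2n$, Theorem 5.1 gives $K\ge(n-18)T/16$ for all $T\ge1$. By Corollary 3.1, no sequence of linear programs can satisfy a bound of this order for all step rules. In both settings the exact trajectory from a central point is the central path, with the same rate of decay of the gap, so the difference is due entirely to discretization.

Two questions about linear programs are not settled here. We have not shown that Theorem 4.1 keeps its exact order without conditions (a) and (b). We also have not shown that exact line search gains the logarithm that a constant step does.
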